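# Optimal Recommendation Sets as Noisy Choice Queries: The Exact Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal recommendation set is a myopically optimal choice query when responses are noiseless or have constant noise. For logistic responses, the known guarantee is an additive Lambert-W bound, which becomes vacuous as the noise grows. We prove a strictly smaller bound that is tight at every utility scale. It holds for any belief over a finite catalogue, with slates of $k$ options in which repetition is allowed.

Measure value above the smallest prior expected utility. Then an optimal recommendation set attains a fraction $\rho_k$ of the value of the best query at every noise level. We determine the best constant for every $k$: $\rho_2=4/5$, and $\rho_k$ decreases to $1/2$. When prior expected utilities are equal, this is a guarantee on the expected value of information. No criterion that scores a slate by the joint law of its own utilities guarantees a larger fraction for all its maximizers, and the qEUBO criterion guarantees no positive fraction. With the same baseline, we obtain the ratio $1/2$ for every additive noise law that is independent of the user's utility and of the slate. We also obtain a constant ratio for a greedy method under Gaussian beliefs and logistic responses.

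## 1 Introduction

A recommender that is unsure of a user's utility can display a slate of options for two purposes. It can offer something good now, or it can learn from the user's choice and recommend better afterwards. The first purpose is measured by the *expected utility of selection* (EUS). The second is measured by *expected posterior utility* (EPU), or equivalently by *expected value of information* (EVOI). EPU is the more expensive objective, because evaluating one slate requires a search of the catalogue for each possible answer.

Viappiani and Boutilier [1, Theorem 2] proved that maximizing EUS also maximizes EPU under noiseless and constant-noise responses; see also [2]. For logistic responses with inverse temperature $\gamma$, they bounded the gap between the two optima by

$$\Delta_{\max}=\frac1\gamma\,W\!\left(\frac{k-1}{e}\right),$$

where $W$ is the Lambert function [1, Theorems 3 and 4]. Astudillo et al. [4], extending [3], proved that a maximizer of qEUBO, the expected maximum utility in the slate, is within the same distance of even the best noiseless query. Other work optimizes EVOI directly, by gradient methods [5] or through closed forms for Gaussian beliefs and probit comparisons [6].

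To our knowledge, these additive bounds are the best general guarantees available. They give no information when the noise is large relative to the utilities at stake. For utilities in $[0,1]$, they are vacuous once $\gamma\le W((k-1)/e)$.

We show that the connection between recommendations and queries survives any amount of logistic noise, and we determine its exact strength. We replace $\Delta_{\max}$ by a loss curve that is strictly smaller on every instance and tight at every point. Its initial slope gives an exact approximation ratio for value measured above the smallest prior expected utility. This ratio is the best possible among criteria that examine only the joint law of the displayed options' utilities.

Section 2 fixes the model. Section 3 gives the guarantees and the matching examples, and Section 4 treats greedy optimization. Proofs are collected in the appendix.

## 2 Background: Recommendation Sets and Choice Queries

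Let $X$ be a finite set of options. The utility of $x$ is $u(x;w)$, where $w$ is drawn from the system's belief. We assume only that the utilities are integrable, and we usually omit $w$. Write

$$EU(x)=\mathbb E\,u(x),\qquad EU^*=\max_x EU(x),\qquad m=\min_x EU(x).$$

Fix $k\ge2$. As in [4], a *slate* is a tuple $S=(x_1,\dots,x_k)\in X^k$, so options may repeat. Its utility vector is $u_S$, and $\overline{EU}(S)=\frac1k\sum_i EU(x_i)$. The user selects slot $i$ with probability $p_i(u_S)$. Except in Section 3.3, responses are logistic:

$$p_i(u)=\frac{e^{\gamma u_i}}{\sum_j e^{\gamma u_j}},\qquad\gamma>0.$$

For slates $Q$ and $T=(y_1,\dots,y_k)$, let

$$V(Q,T)=\mathbb E\,\langle p(u_Q),u_T\rangle.$$

This is the value of asking $Q$ and recommending $y_i$ after answer $i$. The three objectives are

$$EUS(S)=V(S,S),\qquad EPU(Q)=\max_T V(Q,T),\qquad EVOI(Q)=EPU(Q)-EU^*.$$

Their maxima over slates are $EUS^*$, $EPU^*$ and $EVOI^*$. An *optimal recommendation set* is a slate that maximizes EUS. Every slate satisfies $EPU(S)\ge\max\{EUS(S),EU^*\}$.

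## 3 Recommendation Sets as Noisy Choice Queries

### 3.1 Logistic Responses

The worst case is governed by slates in which one option has a scaled utility advantage $a\ge0$ and the other options are tied. For $0\le b\le a$, define

$$P(a)=\frac{e^a}{e^a+k-1},\qquad g(a)=a\Big(P(a)-\frac1k\Big),\qquad \ell(a,b)=b\,\big(P(a)-P(b)\big).$$

Here $g(a)$ is the gain of a logistic choice over a uniform one. The quantity $\ell(a,b)$ is the benefit of locating an advantage $b$ by asking about a larger advantage $a$.

The *loss curve* is

$$\Psi_k(z)=\sup\{\mathbb E\,\ell(A,B):\ \mathbb E\,g(A)\le z\},\qquad z\ge0,\tag{1}$$

where the supremum is over finitely supported random pairs with $0\le B\le A$. We also set

$$\alpha_k=\sup_{0<b<a}\frac{\ell(a,b)}{g(a)}=\sup_{0<b<a}\ \frac ba\cdot\frac{e^a-e^b}{e^a-1}\cdot\frac{k}{e^b+k-1},\qquad \rho_k=\frac1{1+\alpha_k}.\tag{2}$$

**Observation 1.** *The function $\Psi_k$ is concave and nondecreasing, and $\Psi_k(z)\le\alpha_kz$. It is strictly below $W((k-1)/e)$ and tends to this value as $z\to\infty$. The sequence $\rho_k$ is nonincreasing, with $\rho_2=4/5$ and limit $1/2$.*

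Numerically, $\rho_{10}\approx0.76$ and $\rho_{100}\approx0.69$.

As in [1], we compare a query with the slate of recommendations that follow its answers. The additional step is to charge the loss in this comparison to the query itself. A query can be informative only if its utilities are spread out, and this spread gives it value as a recommendation set. The next lemma makes the charge exact.

**Lemma 1.** *Let $\gamma=1$ and $\pi=(1/k,\dots,1/k)$. For all $\lambda>0$ and $u,v\in\mathbb R^k$,*

$$\langle p(u)-p(v),v\rangle-\lambda\langle p(u)-\pi,u\rangle\ \le\ \sup_{0\le b\le a}\big[\ell(a,b)-\lambda g(a)\big].$$

**Theorem 1.** *For every belief, every optimal recommendation set $S^*$ and every query $Q$,*

$$EPU(Q)-EPU(S^*)\ \le\ EPU(Q)-EUS^*\ \le\ \frac1\gamma\,\Psi_k\Big(\gamma\big(EUS^*-\overline{EU}(Q)\big)\Big)\ <\ \Delta_{\max}.\tag{3}$$

*Moreover,*

$$EPU(S^*)-m\ \ge\ EUS^*-m\ \ge\ \rho_k\,(EPU^*-m).\tag{4}$$

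*Inequality (4) also holds when $\gamma$ is a positive measurable function of $w$.*

If prior expected utilities are nonnegative, (4) gives $EPU(S^*)\ge\rho_kEPU^*$. In terms of value of information, it gives

$$EVOI(S^*)\ \ge\ \rho_k\,EVOI^*-(1-\rho_k)(EU^*-m).\tag{5}$$

The last term vanishes when all options have the same prior expected utility, as with a constant-mean prior before any feedback. In that case an optimal pair of recommendations collects at least 80% of the best pairwise EVOI, whatever the correlations and the temperature.

The form of (2) parallels the anarchy value in selfish routing, where a similar calculation produces the constant $1/4$ [7, 8]. Reductions to vectors with one exceptional coordinate are familiar from logarithmic Sobolev inequalities on the complete graph [9, 10]. Lemma 1 carries out such a reduction for a pair of distributions.

### 3.2 Optimality of the Guarantees

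The loss curve cannot be lowered at any scale.

**Theorem 2.** *For all $k\ge2$ and $\gamma,z,\varepsilon>0$, there is an instance with a finitely supported belief and a query $Q$ such that $\gamma(EUS^*-\overline{EU}(Q))\le z$, and every optimal recommendation set $S^*$ satisfies*

$$EPU(Q)-EPU(S^*)\ \ge\ \frac{\Psi_k(z)-\varepsilon}{\gamma}.$$

One might hope to improve the ratio by maximizing something other than EUS. Call a real-valued criterion *intrinsic* if its value at $S$ depends only on $k$, $\gamma$ and the joint law of $u_S$. Examples include EUS at any temperature, qEUBO, response entropy, and the mutual information between the response and $w$.

**Theorem 3.** *Fix $k\ge2$ and $\gamma,\varepsilon>0$.*

*(a) There is an instance with a finitely supported belief and $EU(x)=0$ for all $x$, in which every intrinsic criterion has a maximizer $S$ with*

$$EVOI(S)\le(\rho_k+\varepsilon)\,EVOI^*,\qquad EVOI^*>0.$$

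*In this instance, every optimal recommendation set satisfies the same inequality.*

*(b) There is an instance with a finitely supported belief and unequal prior expected utilities, in which $EVOI^*>0$ and every intrinsic criterion has a maximizer $S$ with $EVOI(S)\le\varepsilon\,EVOI^*$.*

By (a), $\rho_k$ is the exact constant in (4), and EUS is minimax optimal among intrinsic criteria under worst-case tie-breaking. By (b), no such criterion admits a version of (5) with a positive ratio and no correction term.

The additive bounds give the same constant for EUS and for qEUBO. The ratio separates the two criteria.

**Observation 2.** *For all $k\ge2$ and $\gamma,\varepsilon>0$, there is an instance with equal prior expected utilities and $EVOI^*>0$ in which every maximizer $S=(x_1,\dots,x_k)$ of $\mathbb E\max_i u(x_i)$ has $EVOI(S)\le\varepsilon\,EVOI^*$.*

### 3.3 Other Response Models

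In an *additive noise model*, the user selects a slot maximizing $u(x_i)+\xi_i$, with a fixed, possibly randomized, rule for ties. The vector $\xi\in\mathbb R^k$ is independent of $w$, and its law does not depend on the slate. Its coordinates may be dependent, differently distributed and heavy-tailed. This covers probit responses and position bias. Independent Gumbel coordinates give the logistic model.

**Theorem 4.** *Let $S^*$ be an optimal recommendation set for an arbitrary belief.*

*(a) In every additive noise model, $EPU(S^*)-m\ge\frac12(EPU^*-m)$. No larger constant holds for all such models and all $k$.*

*(b) Suppose $k=2$ and $p_1(u)=\frac12+\phi(u_1-u_2)$, where $\phi$ is odd, nondecreasing, and concave on $[0,\infty)$. Then $EPU(S^*)-m\ge\frac45(EPU^*-m)$.*

Part (b) includes pairwise probit responses. Part (a) uses cyclic monotonicity, a standard property of additive noise models; see, for example, [11].

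## 4 Set Optimization under Gaussian Beliefs

Inequality (4) transfers any approximation of $EUS^*-m$ to the query problem. For Gaussian beliefs, a constant ratio can be obtained without optimizing EUS exactly. For a nonempty multiset $S$, let

$$H(S)=\mathbb E\ln\sum_{x\in S}e^{\gamma u(x)}.$$

We build two slates.

- The *greedy slate* $S_g$ starts with an option of largest expected utility. It then appends, $k-1$ times, an option that increases $H$ the most.
- The *diameter slate* $S_d$ uses options $x,x'$ that maximize the variance of $u(x)-u(x')$. It contains $\lfloor k/2\rfloor$ copies of $x$ and $\lceil k/2\rceil$ copies of $x'$.

This takes at most $k|X|$ evaluations of $H$ and $|X|^2$ variance computations. We assume that expectations are evaluated exactly.

**Theorem 5.** *Suppose the utilities are jointly Gaussian and responses are logistic. Let $S$ be whichever of $S_g,S_d$ has the larger EUS. For all means, covariances, $k\ge2$ and $\gamma>0$,*

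$$EPU(S)-m\ \ge\ \frac1{20}\,(EPU^*-m).$$

There is no additive term in $k$ or $\gamma$. The constant is not optimized. The proof combines diminishing returns [12] with the Gaussian logarithmic Sobolev inequality [13]. Related comparisons of Gibbs averages, free energies and mutual information for Gaussian processes are given by Chu and Raginsky [14].

## 5 Conclusions

Under logistic noise, the worst-case loss from using an optimal recommendation set as a query is described exactly by $\Psi_k$. The Lambert bound is the limit of this curve at large utility scales. Its initial slope yields the ratio $\rho_k$ above the baseline $m$, which no intrinsic criterion improves.

Our results concern a single query and allow repeated options. We leave open the exact ratio for Gaussian beliefs, and the analogous questions for several rounds and for slates of distinct options.

## Appendix: Proofs

We begin with notation used throughout. For logistic responses we rescale utilities so that $\gamma=1$, unless stated otherwise. Put

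$$L(u,v)=\langle p(u)-p(v),v\rangle,\qquad f(u)=\langle p(u)-\pi,u\rangle.$$

Both are unchanged when a constant is added to all coordinates of $u$ or of $v$. For logistic responses, $f(u)=\sum_i(p_i-1/k)\ln(kp_i)\ge0$. If $T$ attains the maximum defining $EPU(Q)$, then

$$EPU(Q)-EUS(T)=\mathbb E\,L(u_Q,u_T),\qquad EUS(Q)-\overline{EU}(Q)=\mathbb E\,f(u_Q).\tag{6}$$

**Proof of Observation 1:** Monotonicity of $\Psi_k$ is immediate, and concavity follows by mixing distributions in (1). The inequality $\ell\le\alpha_kg$ gives $\Psi_k(z)\le\alpha_kz$.

Let $W_k=W((k-1)/e)$. The calculation in [1, Theorem 3] gives $\max_{b\ge0}b(1-P(b))=W_k$. Hence $\ell(a,b)<W_k$ everywhere and $\sup\ell=W_k$. Since $\Psi_k(g(a))\ge\ell(a,b)$, the limit of $\Psi_k$ is $W_k$.

Given $z$, choose $a_0$ with $g(a_0)>2z$. As $g$ is increasing, Markov's inequality shows that every feasible pair in (1) has $\Pr(A\le a_0)\ge1/2$. Therefore

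$$\Psi_k(z)\le\tfrac12W_k+\tfrac12\max_{0\le b\le a\le a_0}\ell(a,b)<W_k.$$

Each of the three factors in (2) is at most one, and the last increases with $k$. For $a=\ln k$ and $b=\ln k-\ln\ln k$, all three tend to one. Thus $\alpha_k$ is nondecreasing with limit one.

Finally, let $\phi$ be nondecreasing and concave on $[0,\infty)$ with $\phi(0)=0$. For $0\le b<a$, we have $\phi(b)\ge(b/a)\phi(a)$, so

$$b\big(\phi(a)-\phi(b)\big)\le b\Big(1-\frac ba\Big)\phi(a)\le\frac14\,a\,\phi(a).\tag{7}$$

For $k=2$, apply this to $\phi(a)=P(a)-\frac12=\frac12\tanh(a/2)$ to get $\alpha_2\le1/4$. Taking $b=a/2$ and $a\to0$ in (2) gives equality. ∎

**Proof of Lemma 1:** Write $p=p(u)$ and $q=p(v)$. Then $L-\lambda f$ equals

$$G(p,q)=\sum_i\Lambda(p_i,q_i),\qquad\Lambda(s,r)=(s-r)\ln r-\lambda\Big(s-\frac1k\Big)\ln s.$$

We maximize $G$ over pairs of strictly positive probability vectors.

*The maximum is attained.* We have $G(\pi,\pi)=0$. Since entropy is at most $\ln k$,

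$$G(p,q)\le(1+\lambda)\ln k+\sum_ip_i\ln q_i+\frac\lambda k\sum_i\ln p_i.$$

All terms in the two sums are nonpositive. On $\{G\ge0\}$, the second sum therefore keeps every $p_i$ bounded away from zero. The first sum then does the same for every $q_i$. So $\{G\ge0\}$ is compact.

*A maximizer has at most two kinds of coordinates.* At a maximizer there are Lagrange multipliers $\nu,\nu'$ such that each $(s,r)=(p_i,q_i)$ satisfies

$$\Lambda_r=\frac sr-1-\ln r=\nu,\qquad\Lambda_s=\ln r-\lambda\Big(\ln s+1-\frac1{ks}\Big)=\nu'.$$

Parametrize the solutions of the first equation by $t=s/r>0$:

$$r(t)=e^{t-1-\nu},\qquad s(t)=t\,e^{t-1-\nu}.$$

Along this curve,

$$\chi(t):=\Lambda_s(s(t),r(t))=(1-\lambda)t-\lambda\ln t+\frac{\lambda e^{1+\nu}}{k}\cdot\frac{e^{-t}}t+\text{constant}.$$

This function is strictly convex, because $-\ln t$ is strictly convex and $e^{-t}/t=\exp(-t-\ln t)$ is convex. Thus the numbers $t_i=p_i/q_i$, which all solve $\chi(t)=\nu'$, take at most two values.

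If they take one value, then $p=q=\pi$, which corresponds to $a=b=0$. Otherwise call the values $t_-<t_+$. Strict convexity gives $\chi'(t_+)>0$.

*The larger value occurs once.* Let $h=(s'(t_+),r'(t_+))$. Differentiating $\nabla\Lambda=(\chi(t),\nu)$ along the curve gives, at $t_+$,

$$h^{\mathsf T}(\nabla^2\Lambda)\,h=s'(t_+)\,\chi'(t_+)>0.$$

Suppose $t_i=t_j=t_+$ with $i\ne j$. Add $\epsilon h$ to $(p_i,q_i)$ and subtract it from $(p_j,q_j)$. For small $\epsilon$ this preserves the constraints and increases $G$ by $\epsilon^2s'(t_+)\chi'(t_+)+o(\epsilon^2)$, a contradiction.

Hence $p=p(ae_i)$ and $q=p(be_i)$ for a coordinate vector $e_i$, where

$$b=t_+-t_->0,\qquad a=b+\ln(t_+/t_-)>b.$$

At this point $G=\ell(a,b)-\lambda g(a)$. ∎

**Proof of Theorem 1:** For $\lambda=\alpha_k$, the supremum in Lemma 1 is zero. Thus

$$L(u,v)\le\alpha_kf(u)\qquad\text{for all }u,v.\tag{8}$$

By (6), every query satisfies

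$$EPU(Q)\le EUS^*+\alpha_k\big(EUS^*-\overline{EU}(Q)\big)\le EUS^*+\alpha_k(EUS^*-m).$$

Together with $EPU(S^*)\ge EUS^*$, this proves (4). If the temperature depends on $w$, apply (8) to $\gamma(w)u_Q$ and $\gamma(w)u_T$, and divide by $\gamma(w)$ before taking expectations.

For (3), put $z=EUS^*-\overline{EU}(Q)$, so that $0\le\mathbb Ef(u_Q)\le z$. The case $z=0$ follows from (8). For $z>0$, let $\lambda\ge0$ be a supergradient of $\Psi_k$ at $z$. For all $0\le b\le a$,

$$\ell(a,b)\le\Psi_k(g(a))\le\Psi_k(z)+\lambda\big(g(a)-z\big).$$

Since $g\ge0$, Lemma 1 gives, for every $\lambda'>\lambda$,

$$L(u,v)\le\lambda'f(u)+\Psi_k(z)-\lambda z.$$

Take expectations and let $\lambda'\downarrow\lambda$ to obtain $\mathbb EL(u_Q,u_T)\le\Psi_k(z)$. Now (3) follows from (6), the inequality $EUS(T)\le EUS^*$, and Observation 1. ∎

**Proof of Theorem 2:** Choose a pair $(A_0,B_0)$ as in (1) with

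$$\mathbb Eg(A_0)<z,\qquad\mathbb E\ell(A_0,B_0)>\Psi_k(z)-\varepsilon.$$

Strictness in the first inequality can be arranged by moving a little mass to $(0,0)$. Choose $\kappa>0$ with $\mathbb Eg(A_0)+\kappa<z$, and put

$$c=\mathbb E[A_0P(A_0)],\qquad R=c+\kappa-\mathbb E[B_0P(B_0)]>0.$$

Let $(A,B)$ equal $(A_0,B_0)$ with probability $1-\tau$, and $(\tau^{-1/2},R/\tau)$ with probability $\tau$. As $\tau\to0$, we have $\mathbb EA\to\mathbb EA_0$ and

$$\begin{aligned}\mathbb E[AP(A)]&\to c,&\mathbb E[AP(B)]&\to\mathbb E[A_0P(B_0)]\le c,\\ \mathbb E[BP(B)]&\to c+\kappa,\qquad&\mathbb E[BP(A)]&\to c+\kappa+\mathbb E\ell(A_0,B_0).\end{aligned}\tag{9}$$

Let $J$ be uniform on $\{1,\dots,k\}$ and independent of $(A,B)$. The $2k$ options have utilities

$$u(x_j)=A\,\mathbf 1\{J=j\},\qquad u(y_j)=B\,\mathbf 1\{J=j\}.$$

All utilities are nonnegative. Hence a slot holding $x_j$ contributes at most $\mathbb E[AP(A)]/k$ to EUS. A slot holding $y_j$ contributes at most $\mathbb E[BP(B)]/k$, and strictly less if $y_j$ is repeated. For small $\tau$, the only optimal recommendation set, up to order, is therefore $Y=(y_1,\dots,y_k)$, with $EUS^*=\mathbb E[BP(B)]$.

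When $Y$ is asked, each answer has conditional probability at most $P(B)$. Whatever option follows it, each answer thus contributes at most

$$\frac1k\max\{\mathbb E[AP(B)],\ \mathbb E[BP(B)]\}.$$

By (9), $EPU(Y)=EUS^*$ for small $\tau$.

For $Q=(x_1,\dots,x_k)$, we have $EPU(Q)\ge V(Q,Y)=\mathbb E[BP(A)]$. By (9), $EPU(Q)-EPU(Y)>\Psi_k(z)-\varepsilon$ for small $\tau$. Finally, $EUS^*-\overline{EU}(Q)\to\mathbb Eg(A_0)+\kappa<z$. ∎

**Proof of Theorem 3:** Fix $0<b<a$ and $c>g(a)$ such that

$$\frac{c}{c+\ell(a,b)}<\rho_k+\varepsilon.\tag{10}$$

This is possible by (2). Put $R=(c-g(b))/(1-1/k)>0$. Let $(A,B)=(a,b)$ with probability $1-\tau$, and $(A,B)=(\tau^{-1/2},R/\tau)$ on a rare event of probability $\tau$. Write $\tilde P=P-1/k$. As $\tau\to0$,

$$\begin{aligned}c_\tau:=\mathbb E[B\tilde P(B)]&\to c,&d_\tau:=\mathbb E[B\tilde P(A)]&\to c+\ell(a,b),\\ \mathbb E[A\tilde P(A)]&\to g(a),\qquad&\mathbb E[A\tilde P(B)]&\to a\tilde P(b)\le g(a).\end{aligned}$$

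Fix $\tau$ so small that the following hold:

- $\mathbb E[A\tilde P(A)]$, $\mathbb E[A\tilde P(B)]$ and $g(a)$ are all smaller than $c_\tau$;
- $c_\tau/d_\tau<\min\{1,\rho_k+\varepsilon\}$;
- $e^{A-B}\le1/k$ on the rare event.

*The instance.* There are $2k$ sites. Independently of $(A,B)$, let $J$ equal each site $j\in\{1,\dots,2k\}$ with probability $\eta$, and let $J=0$ otherwise. Define raw values

$$r(x_j)=A\,\mathbf 1\{J=j\}\quad(1\le j\le2k),\qquad r(y_j)=B\,\mathbf 1\{J=j\}\quad(1\le j\le k).$$

Each option $o$ has utility $u(o)=r(o)-\mathbb Er(o)$. All prior expected utilities are zero, so $EPU=EVOI$. We now let $\eta\to0$ with the other parameters fixed.

The offsets $\mathbb Er(o)$ are $O(\eta)$, the map $p$ is Lipschitz, and $\mathbb Ep_i(u_S)=1/k+O(\eta)$. For every slate $S$, slot $i$ and option $o$ at site $j$, it follows that

$$\mathbb E[p_i(u_S)u(o)]=\mathbb E\big[(p_i(u_S)-\tfrac1k)u(o)\big]=\eta\,C(S,i,o)+O(\eta^2),\tag{11}$$

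where

$$C(S,i,o)=\mathbb E\big[(p_i(r_S)-\tfrac1k)\,r(o)\ \big|\ J=j\big].$$

There are finitely many triples $(S,i,o)$, so the error is uniform.

*Closed slates.* Call $S$ *closed* if it contains $y_j$ whenever it contains $x_j$ with $j\le k$. We claim that $C(S,i,o)\le c_\tau$ for every closed $S$. Let $j$ be the site of $o$, and condition on $J=j$.

1. If slot $i$ does not hold an option at site $j$, its raw value is zero. Then $p_i(r_S)\le1/k$, so $C\le0$.
2. If slot $i$ holds $y_j$, then $p_i(r_S)\le P(B)$. Hence $C\le\max\{\mathbb E[A\tilde P(B)],c_\tau\}=c_\tau$.
3. If slot $i$ holds $x_j$ and $o=x_j$, then $C\le\mathbb E[A\tilde P(A)]<c_\tau$.
4. If slot $i$ holds $x_j$ and $o=y_j$, then $y_j$ is also in $S$. On the rare event, $p_i(r_S)\le e^{A-B}\le1/k$. Hence $C\le b\tilde P(a)\le g(a)<c_\tau$.

By (11), every closed slate satisfies

$$EPU(S)\le k\eta c_\tau+O(\eta^2).\tag{12}$$

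On the other hand, asking $(x_1,\dots,x_k)$ and recommending from $Y=(y_1,\dots,y_k)$ gives

$$EPU^*\ge k\eta d_\tau-O(\eta^2).\tag{13}$$

For small $\eta$, every closed slate therefore obeys the bound in (a).

*Every intrinsic criterion has a closed maximizer.* Take any maximizer $S$. For each $j\le k$ such that $S$ contains $x_j$ but not $y_j$, replace all copies of $x_j$ by $x_{j'}$, using a different unused site $j'>k$ for each such $j$. There are enough of these sites, because $S$ uses at most $k$ sites in total. The resulting slate is closed. Its utility vector has the same law as $u_S$, since all sites are equally likely. So it is also a maximizer.

*Every optimal recommendation set is closed.* Cases 2 and 3 do not use closedness. They show that a slate containing some $x_j$ has EUS at most

$$\eta\big((k-1)c_\tau+\mathbb E[A\tilde P(A)]\big)+O(\eta^2).$$

For small $\eta$, this is less than $EUS(Y)=k\eta c_\tau+O(\eta^2)$. Thus optimal recommendation sets contain only options $y_j$. This proves (a).

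For (b), add an option with sure utility $k\eta c_\tau$. Give it raw value zero and no site. Its offset is $O(\eta)$, so (11) remains valid when it appears in $S$. Recommending it after an answer contributes $\eta c_\tau+O(\eta^2)$. Consequently (12), (13) and the existence of closed maximizers all remain valid.

Now $EU^*=k\eta c_\tau$. Closed slates have EVOI of order at most $\eta^2$, whereas $EVOI^*\ge k\eta(d_\tau-c_\tau)-O(\eta^2)$. Taking $\eta$ small proves (b). ∎

**Proof of Observation 2:** Let $0<t<1$, let $J$ be uniform on $\{1,\dots,k\}$, and set $u(x_j)=t\,\mathbf 1\{J=j\}$. Let $u(y_1),\dots,u(y_k)$ be Bernoulli variables of mean $t/k$, independent of each other and of $J$. Every option has mean $t/k$.

The expected maximum of a slate is at most the sum of its means, which is $t$. Equality requires that almost surely no two slots are positive together. Up to order, only $Q=(x_1,\dots,x_k)$ has this property.

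After answer $j$ to $Q$, the best option is $x_j$. Hence $EVOI(Q)=g(t)=O(t^2)$. In contrast,

$$EVOI^*\ge EUS(y_1,\dots,y_k)-\frac tk\ge t\Big[\Big(1-\frac tk\Big)^{k-1}P(1)-\frac1k\Big].$$

The bracket tends to $P(1)-1/k>0$ as $t\to0$, so the ratio tends to zero. ∎

**Proof of Theorem 4:** (a) Fix slates $Q,T$ and write $u=u_Q$, $v=u_T$. Use the same noise vector $\xi$ for both. Let $i$ and $j$ be the slots selected from $Q$ and $T$, and let $n$ be the first index maximizing $\xi$. Then

$$u_i+\xi_i\ge u_n+\xi_n,\qquad v_j+\xi_j\ge v_i+\xi_i,\qquad\xi_n\ge\xi_j.$$

Adding the three inequalities gives $v_i\le v_j+u_i-u_n$. Since $n$ is independent of $w$, we have $\mathbb Eu_n\ge m$. Therefore

$$V(Q,T)\le EUS(T)+EUS(Q)-m\le2EUS^*-m.$$

Maximize over $Q,T$ and use $EPU(S^*)\ge EUS^*$. The constant is optimal by Theorem 3(a), since $\rho_k\to1/2$.

(b) Put $a=|u_1-u_2|$ and $b=|v_1-v_2|$. Then $f(u)=a\phi(a)$ and $L(u,v)\le b(\phi(a)-\phi(b))$. The last expression is nonpositive if $b\ge a$, and is at most $f(u)/4$ otherwise, by (7). Thus (6) gives $EPU^*-m\le\frac54(EUS^*-m)$. ∎

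**Proof of Theorem 5:** Subtract $m$ from all utilities, so that $m=0$. Write $u(x)=EU(x)+\langle c_x,Z\rangle$, where $Z$ is a standard Gaussian vector. Set

$$D=\max_{x,x'}\|c_x-c_{x'}\|,\qquad F=H(S_g)-\ln k.$$

Jensen's inequality gives $H(U)\ge\ln|U|$ for every nonempty multiset $U$, so $F\ge0$. The identity

$$\langle p(u),u\rangle=\ln\Big(\frac1k\sum_ie^{u_i}\Big)+\sum_ip_i(u)\ln\big(kp_i(u)\big)$$

gives $EUS(S_g)\ge F$, since the last sum is a relative entropy.

Choose $Q=(x_i)$ and $T=(y_i)$ with $V(Q,T)=EPU^*$. Put $p_i=p_i(u_Q)$ and $\mu_i=\mathbb Ep_i$.

*Step 1: integration by parts.* As a function of $Z$, we have $\nabla p_i=p_i\big(c_{x_i}-\sum_jp_jc_{x_j}\big)$. Gaussian integration by parts yields

$$V(Q,T)=\sum_i\mu_iEU(y_i)+\frac12\,\mathbb E\sum_{i,j}p_ip_j\langle c_{x_i}-c_{x_j},\,c_{y_i}-c_{y_j}\rangle.$$

Hence

$$EPU^*\le EU^*+D^2/2.\tag{14}$$

The same formula with $Q$ in place of $T$ gives $EUS(Q)\ge\sum_i\mathbb E\big[\|\nabla p_i\|^2/p_i\big]$, because all means are nonnegative.

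*Step 2: the information in an answer.* Gross's inequality [13] states that a bounded, smooth, positive function $\varphi$ of a standard Gaussian vector satisfies

$$\mathbb E\Big[\varphi\ln\frac{\varphi}{\mathbb E\varphi}\Big]\le\frac12\,\mathbb E\,\frac{\|\nabla\varphi\|^2}{\varphi}.$$

Apply it to each $p_i$. With $I=\sum_i\mathbb E[p_i\ln(p_i/\mu_i)]\le\ln k$, we obtain $2I\le EUS(Q)$.

For a slate $U=(o_i)$, let $F_\mu(U)=\mathbb E\ln\sum_i\mu_ie^{u(o_i)}$. Jensen's inequality gives, for every $v\in\mathbb R^k$,

$$\sum_ip_iv_i\le\ln\sum_i\mu_ie^{v_i}+\sum_ip_i\ln\frac{p_i}{\mu_i}.$$

So $V(Q,U)\le F_\mu(U)+I$. Taking $U=Q$ shows that $I\le F_\mu(Q)$. Taking $U=T$ then gives

$$EPU^*\le F_\mu(T)+F_\mu(Q).\tag{15}$$

*Step 3: the greedy slate.* Adding $x$ to a nonempty multiset $U$ increases $H$ by

$$\mathbb E\ln\Big(1+\frac{e^{u(x)}}{\sum_{o\in U}e^{u(o)}}\Big).$$

This increment is nonnegative and decreases as $U$ grows. Let $\delta$ be the last greedy increment. Earlier greedy increments are at least $\delta$, and adding any option to a multiset containing $S_g$ increases $H$ by at most $\delta$.

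Put $t=\lfloor k/2\rfloor$ and $\theta=t/k\in[1/3,1/2]$. The first $t$ greedy options have $H\ge\ln t$, so $(k-t)\delta\le F+\ln(1/\theta)$. Since $\ln(1/\theta)/(1-\theta)$ is decreasing,

$$2k\delta\le4F+3\ln3\le4F+3.3.$$

Given a slate $U=(o_i)$, let $U'$ contain $\lceil k\mu_i\rceil$ copies of $o_i$ for each $i$. Then $|U'|\le2k$, and

$$F_\mu(U)\le H(U')-\ln k\le H(S_g\uplus U')-\ln k\le F+2k\delta\le5F+3.3.$$

By (15),

$$EPU^*\le10F+6.6.\tag{16}$$

*Step 4: the diameter slate.* Let $d=u(x)-u(x')$, which has variance $D^2$. The probability of selecting a copy of $x$ is $s(d)=\theta e^d/(\theta e^d+1-\theta)$. Since $1/3\le\theta\le1/2$,

$$d\,\big(s(d)-\theta\big)=\frac{\theta(1-\theta)\,d\,(e^d-1)}{\theta e^d+1-\theta}\ge\frac13\,d\tanh(d/2).$$

Also $EUS(S_d)=\overline{EU}(S_d)+\mathbb E[d(s(d)-\theta)]$, and $\overline{EU}(S_d)\ge0$. For a standard normal variable $N$, the variable $|d|$ stochastically dominates $D|N|$. Therefore

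$$EUS(S_d)\ge\frac13h(D),\qquad h(D):=\mathbb E\big[DN\tanh(DN/2)\big].$$

The function $h$ is increasing, and $h(D)/D^2$ is decreasing. For $y\ge0$ we have $y(1-\tanh(y/2))\le2ye^{-y}\le2/e$, so $h(D)\ge D\sqrt{2/\pi}-2/e$. In particular, $h(\sqrt{13.2})>2$. Considering $D^2\ge13.2$ and $D^2<13.2$ separately gives

$$\min\{6.6,\ D^2/2\}\le3.3\,h(D)\le10\,EUS(S_d).\tag{17}$$

Finally, $EPU(S)$ is at least each of the nonnegative numbers $F$, $EU^*$ and $EUS(S_d)$. Combining (14), (16) and (17),

$$EPU^*\le10\,EPU(S)+\min\{6.6,\ D^2/2\}\le20\,EPU(S).\qquad∎$$
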